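\documentclass[11pt]{article}

\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\f}[1]{\mathbf{#1}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\He}{\nabla^2 f}
\newcommand{\LH}{L_{\mathbf{H}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\TM}{\mathrm{T}_{\max}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}_0}
\newcommand{\Rd}{\mathbb{R}^d}

\title{Faithful-Newton Revisited: A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Faithful-Newton method FNCR-reg-LS of Lim and Roosta applies conjugate residual iterations to a gradient-regularized Newton system, interrupts them with an adaptive descent test, and then backtracks. Its main guarantee is an iteration complexity of $\mathcal{O}(1/\sqrt{\varepsilon})$ for convex functions with Lipschitz Hessian. The original proof treats the three exits of the inner solver separately and rests on eight lemmas.

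We derive the same result from one lemma and two classical inequalities for the conjugate residual method, which we also prove. Whichever exit is taken, the relative residual is at most a fixed constant less than one. The ratio of consecutive gradient norms can exceed this constant only by an amount controlled by the decrease of the objective, and one summation finishes the proof. The argument also removes the requirement that the line-search and inexactness parameters be small in terms of the Lipschitz constant.
\end{abstract}

\section{Introduction}
We are concerned with the problem
\begin{align*}
    \min_{\f{x}\in\Rd} f(\f{x}),
\end{align*}
for a convex function $f$ whose Hessian is Lipschitz continuous with constant $\LH$. At an iterate $\f{x}_k$ with gradient $\f{g}_k$, the gradient-regularized Newton method obtains its step from the linear system
\begin{align}\label{eq:H_reg}
    \f{H}_k\f{s} = -\f{g}_k, \qquad \f{H}_k = \He(\f{x}_k) + \sigma\sqrt{\|\f{g}_k\|}\,\f{I}, \qquad \sigma>0 .
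\end{align}
Mishchenko \cite{mishchenko} and Doikov and Nesterov \cite{doikov} showed that it reaches accuracy $\varepsilon$ in $\mathcal{O}(1/\sqrt{\varepsilon})$ iterations, as cubic regularization does \cite{nesterov}. The first of these analyses sorts the iterations by how far the gradient norm drops. The second multiplies the ratios of consecutive gradient norms. Bergou et al.\ \cite{bergou} recently gave a third, based on a Lyapunov function. In all three, the linear system is solved exactly and the regularization is large enough for the full step to be safe. Inexact variants are studied in \cite{maia,zozoulenko}, among others.

Lim and Roosta \cite{lim} allow any $\sigma>0$ and apply the conjugate residual (CR) method to \eqref{eq:H_reg}. After a prescribed number of inner iterations, CR continues only while its iterates pass an increasingly strict descent test on $f$ itself. An Armijo line-search follows. Their main global theorem \cite[Theorem~2]{lim} states that this method, FNCR-reg-LS, still has iteration complexity $\mathcal{O}(1/\sqrt{\varepsilon})$.

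Their proof, the only one known to us, examines the three types of direction that the inner solver can return. It arrives at five possible outcomes of an iteration: four guarantee a decrease of $f$, and the fifth a contraction of the gradient. One contraction must outweigh the worst possible growth of the gradient at another iteration. This calls for a very small residual, and hence for parameters that depend on $\LH$; see Table~\ref{tab:comparison}. It is natural to ask:
\begin{quote}
    \textit{Does the complexity bound follow from a single estimate that holds at every iteration, regardless of how the inner solver and the line-search end?}
\end{quote}
It does, for two reasons. First, the prescribed number of inner iterations is at least a fixed multiple of the condition number of $\f{H}_k$. The relative residual is therefore bounded away from one at every exit. Second, any such bound is enough. All other contributions to the new gradient, including the one caused by backtracking, are bounded by a multiple of the step length, and a long step forces a large decrease of $f$.

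\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Proof in \cite{lim}} & \textbf{This paper}\\
\hline
Facts about CR & Property 1, Lemmas 1--2, Chebyshev bound & two inequalities\\
Further lemmas & six (Lemmas 3 and 5--9) & one\\
Outcomes of an iteration & five & one\\
Final step & counting, in two cases & one sum\\
Line-search parameter & $\rho<\sigma^4/(16(\LH+6\sigma^2)^2)$ & $\rho<1/2$\\
Inexactness parameter & $\omega<\sigma^2/(\LH+6\sigma^2)$ & $\omega<1$\\
\hline
\end{tabular}
\caption{Two proofs of the $\mathcal{O}(1/\sqrt{\varepsilon})$ bound, for the same algorithm and the same class of functions. Numbers in the middle column refer to \cite{lim}.}
\label{tab:comparison}
\end{table}

\medskip\noindent
\textbf{Contributions.}
\begin{enumerate}
    \item We give a short, self-contained proof of \cite[Theorem~2]{lim}, with an explicit bound and a larger range of parameters (Theorem~\ref{thm:main}).
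    \item We show that the same one-step estimate yields global linear and superlinear rates for the unregularized method, FNCR-LS, on strongly convex functions (Corollary~\ref{cor:strong}).
\end{enumerate}

The closest earlier argument is that of Doikov and Nesterov \cite[Sections~2--3]{doikov}. Our Lemma~\ref{lem:step} extends their estimates for an exact step, and those of \cite{mishchenko}, to truncated and damped steps. Our final summation adapts their idea of telescoping gradient ratios, together with the use of $(f-f^*)^{-1/2}$ as a measure of progress \cite{nesterov}. What we add is the pair of observations above.

After fixing notation, we recall what is needed about CR in Section~\ref{sec:cr}. Section~\ref{sec:fncr} states the algorithm and analyzes one iteration. The main theorem is proved in Section~\ref{sec:convex}, and strong convexity is treated in Section~\ref{sec:strong}.

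\medskip\noindent
\textbf{Notations and Definitions.}
Norms are Euclidean for vectors and spectral for matrices. We write $\f{x}^*$ for a minimizer of $f$ and $f^*$ for its value, and set
\[
    \f{g}_k \triangleq \nabla f(\f{x}_k), \qquad \delta_k \triangleq f(\f{x}_k)-f^*, \qquad \F \triangleq \{\f{x} \mid f(\f{x})\le f(\f{x}_0)\}.
\]
Iteration complexity means the number of outer iterations needed to reach $\delta_k\le\varepsilon$. Outer iterations carry a subscript $k$, and inner iterations a superscript $(t)$.

\begin{definition}[$c$-Sufficiency]
A descent direction $\f{d}$ at $\f{x}_k$ is $c$-sufficient if $f(\f{x}_k+\f{d})\le f(\f{x}_k)+c\lr{\f{g}_k,\f{d}}$.
\end{definition}

\begin{assumption}[Lipschitz Hessian]\label{ass:LH}
The function $f$ is of class $C^2$ and, for some $\LH\ge0$, satisfies $\|\He(\f{x})-\He(\f{y})\|\le\LH\|\f{x}-\f{y}\|$ for all $\f{x},\f{y}\in\Rd$.
\end{assumption}
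We use this assumption through Taylor's bounds \cite[Lemma~1]{nesterov}: for all $\f{x},\f{d}\in\Rd$,
\begin{subequations}
\begin{align}
    &f(\f{x}+\f{d})-f(\f{x}) \le \lr{\nabla f(\f{x}),\f{d}}+\frac12\lr{\f{d},\He(\f{x})\f{d}}+\frac{\LH}{6}\|\f{d}\|^3, \label{eq:taylor_f}\\
    &\|\nabla f(\f{x}+\f{d})-\nabla f(\f{x})-\He(\f{x})\f{d}\| \le \frac{\LH}{2}\|\f{d}\|^2. \label{eq:taylor_g}
\end{align}
\end{subequations}

\section{The Conjugate Residual Method}\label{sec:cr}
Let $\f{H}$ be symmetric positive definite, let $\f{g}\ne\f{0}$, and put $\K_t\triangleq\operatorname{Span}\{\f{g},\f{Hg},\dots,\f{H}^{t-1}\f{g}\}$. Started from $\f{s}^{(0)}=\f{0}$ on the system $\f{Hs}=-\f{g}$, CR produces the iterates characterized by
\begin{align}\label{eq:cr}
    \f{s}^{(t)}\in\K_t, \qquad \f{r}^{(t)}\triangleq-\f{g}-\f{Hs}^{(t)}\perp\f{H}\K_t,
\end{align}
and it reaches a zero residual within $d$ iterations \cite[Chapter~6]{saad}. We need two consequences of \eqref{eq:cr}.

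\begin{property}\label{prop:cr}
If $\f{H}\succeq h\f{I}$ with $h>0$, then every CR iterate with $t\ge1$ satisfies
\begin{subequations}
\begin{align}
    \|\f{r}^{(t)}\| &\le \exp\bigl(-th/\|\f{H}\|\bigr)\,\|\f{g}\|, \label{eq:cr_res}\\
    -\lr{\f{g},\f{s}^{(t)}} &\ge \lr{\f{s}^{(t)},\f{Hs}^{(t)}}>0. \label{eq:cr_desc}
\end{align}
\end{subequations}
\end{property}
Both are known. The first says that CR does at least as well as Richardson's iteration; for the second, see \cite{dahito,liu}. Appendix~\ref{sec:deferred} gives a short direct proof of each.

\section{The Faithful-Newton Method with Line-search}\label{sec:fncr}
Algorithm~\ref{alg:fncr} combines Algorithms~2--4 of \cite{lim}. It is called FNCR-reg-LS when $\f{H}_k$ is given by \eqref{eq:H_reg}, and FNCR-LS when $\f{H}_k=\He(\f{x}_k)$. At iteration $k$, the vectors $\f{s}^{(t)}$ and $\f{r}^{(t)}$ are those of CR applied to $(\f{H}_k,\f{g}_k)$, and $\rho_t\triangleq\rho\|\f{g}_k\|^2/\|\f{r}^{(t-1)}\|^2$. The integers $\T$ and $\TM$ may depend on $k$.

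\begin{algorithm}[htbp]
\caption{FNCR-LS and FNCR-reg-LS \cite{lim}}\label{alg:fncr}
\begin{algorithmic}[1]
\Require $\f{x}_0$, $0<\rho<1/2$, $0<\zeta<1$, $0\le\omega<1$, $1\le\T\le\TM\le d$
\For{$k=0,1,\dots$, as long as $\f{g}_k\ne\f{0}$,}
    \For{$t=1,2,\dots$}
        \If{$t\ge\T$ and $\f{s}^{(t)}$ is not $\rho_t$-sufficient}
            \State $t_k\gets\max\{\T,t-1\}$; \textbf{break} \Comment{\texttt{INS} if $t=\T$, otherwise \texttt{SUF}}
        \ElsIf{$\|\f{r}^{(t)}\|\le\omega\|\f{g}_k\|$ or $t=\TM$}
            \State $t_k\gets t$; \textbf{break} \Comment{\texttt{TER}}
        \EndIf
    \EndFor
    \State $\f{s}_k\gets\f{s}^{(t_k)}$, \ $\f{r}_k\gets\f{r}^{(t_k)}$
    \State $\eta_k\gets$ the largest $\eta\in\{1,\zeta,\zeta^2,\dots\}$ for which $\eta\f{s}_k$ is $\rho$-sufficient
    \State $\f{d}_k\gets\eta_k\f{s}_k$, \ $\f{x}_{k+1}\gets\f{x}_k+\f{d}_k$
\EndFor
\end{algorithmic}
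\end{algorithm}

All that we use about the stopping rules of the inner loop is that $t_k\ge1$ and
\begin{align}\label{eq:exit}
    \|\f{r}_k\|\le\omega\|\f{g}_k\| \qquad\text{or}\qquad t_k\ge\T .
\end{align}
The following lemma covers every outer iteration. It involves the constant
\[
    L\triangleq\frac{\LH}{2}+\frac{\LH}{3\zeta(1-2\rho)}.
\]

\begin{lemma}[One-step Estimate]\label{lem:step}
Let Assumption~\ref{ass:LH} hold, and let $\f{H}_k=\He(\f{x}_k)+\lambda\f{I}\succeq h\f{I}$ with $\lambda\ge0$ and $h>0$. Then the line-search terminates, and
\begin{subequations}
\begin{align}
    f(\f{x}_k)-f(\f{x}_{k+1}) &\ge \rho h\|\f{d}_k\|^2, \label{eq:step_f}\\
    \|\f{g}_{k+1}\| &\le \eta_k\|\f{r}_k\|+\Bigl(\lambda+\frac{L\|\f{g}_k\|}{h}\Bigr)\|\f{d}_k\|. \label{eq:step_g}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
By \eqref{eq:cr_desc}, every trial step $\f{d}=\eta\f{s}_k$ with $0<\eta\le1$ satisfies
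\begin{align}\label{eq:trial}
    h\|\f{d}\|^2\le\lr{\f{d},\f{H}_k\f{d}}\le-\lr{\f{g}_k,\f{d}}, \qquad\text{and hence}\qquad \|\f{d}\|\le\|\f{g}_k\|/h .
\end{align}
Since $\He(\f{x}_k)\preceq\f{H}_k$, inserting \eqref{eq:trial} in \eqref{eq:taylor_f} gives the usual line-search estimate
\[
    f(\f{x}_k+\f{d})-f(\f{x}_k)\le\Bigl(\frac12-\frac{\LH\|\f{d}\|}{6h}\Bigr)\lr{\f{g}_k,\f{d}}.
\]
So $\f{d}$ is $\rho$-sufficient whenever $\LH\|\f{d}\|\le3(1-2\rho)h$. The line-search therefore terminates, and \eqref{eq:step_f} follows from \eqref{eq:trial}. Moreover,
\begin{align}\label{eq:damping}
    1-\eta_k\le\frac{\LH\|\f{d}_k\|}{3\zeta(1-2\rho)h},
\end{align}
because either $\eta_k=1$, or $\f{d}_k/\zeta$ was rejected and the right-hand side exceeds one. Finally, the definition of $\f{r}_k$ gives $\f{g}_k+\He(\f{x}_k)\f{d}_k=-\eta_k\f{r}_k-\lambda\f{d}_k+(1-\eta_k)\f{g}_k$, so by \eqref{eq:taylor_g},
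\[
    \|\f{g}_{k+1}\|\le\eta_k\|\f{r}_k\|+\lambda\|\f{d}_k\|+(1-\eta_k)\|\f{g}_k\|+\frac{\LH}{2}\|\f{d}_k\|^2 .
\]
Applying \eqref{eq:damping} to the third term, and $\|\f{d}_k\|\le\|\f{g}_k\|/h$ to one factor of the fourth, gives \eqref{eq:step_g}.
\end{proof}

\subsection{General Convex Setting}\label{sec:convex}
We make the same compactness assumption as \cite{lim}.

\begin{assumption}[Bounded Sub-level Set]\label{ass:D}
The set $\F$ is compact, and $\|\f{x}-\f{x}^*\|\le D$ on $\F$.
\end{assumption}
Let $H_0$ be the maximum of $\|\He\|$ over $\F$. By \eqref{eq:step_f}, the gaps $\delta_k$ decrease and the iterates stay in $\F$. Convexity then gives
\begin{align}\label{eq:gap}
    \delta_k\le\lr{\f{g}_k,\f{x}_k-\f{x}^*}\le D\|\f{g}_k\|.
\end{align}

\begin{theorem}[Global Convergence of FNCR-reg-LS]\label{thm:main}
Let $f$ be convex and satisfy Assumptions~\ref{ass:LH} and~\ref{ass:D}. Run FNCR-reg-LS with any $\sigma>0$, $0<\rho<1/2$, $0<\zeta<1$ and $0\le\omega<1$. Suppose that, for some $\theta>0$ and every $k$,
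\[
    \min\Bigl\{d,\ \bigl\lceil\theta/\min\{1,\sqrt{\|\f{g}_k\|}\}\bigr\rceil\Bigr\}\le\T\le\TM\le d .
\]
Define
\[
    \gamma\triangleq1-\max\Bigl\{\omega,\ \exp\Bigl(-\frac{\theta\sigma}{H_0+\sigma}\Bigr)\Bigr\}>0,
    \qquad
    A\triangleq\frac{(\sigma^2+L)^2D^{3/2}}{\rho\sigma^3}.
\]
If $\delta_K>\varepsilon>0$, then
\begin{align}\label{eq:main}
    K\le\frac{2A}{\gamma^2\sqrt{\varepsilon}}+\frac{2}{\gamma}\ln\frac{D\|\f{g}_0\|}{\varepsilon}.
\end{align}
In particular, the worst-case iteration complexity is $\mathcal{O}(1/\sqrt{\varepsilon})$.
\end{theorem}

\begin{proof}
Fix $k<K$ and let $h=\sigma\sqrt{\|\f{g}_k\|}$. If $\|\f{r}_k\|>\omega\|\f{g}_k\|$, then $t_k\ge\T$ by \eqref{eq:exit}, and $t_k<d$ because $\f{r}_k\ne\f{0}$. The hypothesis on $\T$ then gives
\begin{align}\label{eq:cond}
    \frac{\|\f{H}_k\|}{h}\le1+\frac{H_0}{\sigma\sqrt{\|\f{g}_k\|}}\le\frac{H_0+\sigma}{\sigma\min\{1,\sqrt{\|\f{g}_k\|}\}}\le\frac{H_0+\sigma}{\theta\sigma}\,t_k .
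\end{align}
In view of \eqref{eq:cr_res}, we thus always have $\|\f{r}_k\|\le(1-\gamma)\|\f{g}_k\|$. Lemma~\ref{lem:step} with $\lambda=h$ now yields
\begin{align}\label{eq:ratio}
    \frac{\|\f{g}_{k+1}\|}{\|\f{g}_k\|}\le1-\gamma+u_k, \qquad u_k\triangleq\frac{(\sigma^2+L)\|\f{d}_k\|}{h},
\end{align}
where
\[
    u_k^2\overset{\eqref{eq:step_f}}{\le}\frac{(\sigma^2+L)^2(\delta_k-\delta_{k+1})}{\rho h^3}
    \overset{\eqref{eq:gap}}{\le}A\,\frac{\delta_k-\delta_{k+1}}{\delta_k^{3/2}}
    \le A\int_{\delta_{k+1}}^{\delta_k}\frac{\mathrm{d}z}{z^{3/2}} .
\]
Since $\delta_K>\varepsilon$, it follows that $\sum_{k<K}u_k^2\le2A/\sqrt{\varepsilon}$. Take logarithms in \eqref{eq:ratio}, use
\[
    \ln(1-\gamma+u_k)\le u_k-\gamma\le\frac{u_k^2}{2\gamma}-\frac{\gamma}{2},
\]
and sum over $k<K$. This gives
\[
    \ln\frac{\varepsilon}{D\|\f{g}_0\|}\overset{\eqref{eq:gap}}{\le}\ln\frac{\|\f{g}_K\|}{\|\f{g}_0\|}\le\frac{A}{\gamma\sqrt{\varepsilon}}-\frac{\gamma K}{2},
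\]
which is \eqref{eq:main}.
\end{proof}

\begin{remark}
Theorem~2 of \cite{lim} is the special case in which $\rho$ and $\omega$ obey the bounds in Table~\ref{tab:comparison} and $\lceil\theta/\min\{1,\sqrt{\|\f{g}_k\|}\}\rceil\le\T\le\TM\le d$. The last requirement cannot be met once $\|\f{g}_k\|<\theta^2/d^2$, which is why we cap the lower bound on $\T$ at $d$.
\end{remark}

\subsection{Extensions to Strong Convexity}\label{sec:strong}
The proof of the main theorem is complete, and we turn to a by-product of Lemma~\ref{lem:step}. Suppose that $\He\succeq\mu\f{I}$ with $\mu>0$, so that $\F$ is compact, and let $\kappa\triangleq H_0/\mu$. We run FNCR-LS, allow $\omega$ to depend on $k$, and leave aside the trivial case of finite termination.

\begin{corollary}\label{cor:strong}
Let Assumption~\ref{ass:LH} hold, and put $\nu_k\triangleq\|\f{r}_k\|/\|\f{g}_k\|$ and $E\triangleq L^2\delta_0/(\rho\mu^3)$. For all $K\ge1$,
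\[
    \|\f{g}_K\|\le\Bigl(\frac1K\sum_{k<K}\nu_k+\sqrt{E/K}\Bigr)^{K}\|\f{g}_0\| .
\]
Moreover, $\f{g}_k\to\f{0}$, and $\|\f{g}_{k+1}\|/\|\f{g}_k\|\to0$ if $\nu_k\to0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:step} with $\lambda=0$ and $h=\mu$ gives
\[
    \frac{\|\f{g}_{k+1}\|}{\|\f{g}_k\|}\le\nu_k+\frac{L}{\mu}\|\f{d}_k\|, \qquad \sum_{k\ge0}\|\f{d}_k\|^2\le\frac{\delta_0}{\rho\mu}.
\]
The first claim follows by multiplying the ratios and applying the AM--GM and Cauchy--Schwarz inequalities. The other two hold because $\f{d}_k\to\f{0}$ and, by \eqref{eq:cr_res}, $\nu_k\le e^{-1/\kappa}<1$.
\end{proof}

The Chebyshev bound $\|\f{r}^{(t)}\|\le2e^{-2t/\sqrt{\kappa}}\|\f{g}_k\|$ \cite[Chapter~3]{greenbaum} and \eqref{eq:exit} show that $\nu_k\le\max\{\omega,2e^{-2\T/\sqrt{\kappa}}\}$. The parameter choices of \cite[Corollaries~1 and~2]{lim} then give the following rates.
\begin{itemize}
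    \item If $\omega\le(2\kappa)^{-1/2}$ and $\T\ge\sqrt{\kappa}\ln(8\kappa)/4$, then $\nu_k\le1/\sqrt2$. For $K\ge100E$ we obtain $2\mu\delta_K\le\|\f{g}_K\|^2\le(2/3)^K\|\f{g}_0\|^2$, a linear rate that does not depend on $\kappa$.
    \item If $\omega\le\|\f{g}_k\|$ and $\T\ge\sqrt{\kappa}\ln(2/\|\f{g}_k\|)/4$, then $\nu_k\le\max\{\|\f{g}_k\|,\sqrt{2\|\f{g}_k\|}\}\to0$. Convergence is then superlinear from every starting point.
\end{itemize}

\section{Conclusion}
We have shown that the $\mathcal{O}(1/\sqrt{\varepsilon})$ complexity of FNCR-reg-LS follows from the single recursion \eqref{eq:ratio}. The lower bound on the number of inner iterations keeps the relative residual away from one, and the decrease of $f$ controls every other contribution to the new gradient. The adaptive thresholds $\rho_t$ play no part in the proof. The guarantee therefore holds for any rule for stopping CR that respects \eqref{eq:exit}, and no parameter has to be chosen with knowledge of $\LH$.

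\appendix
\section{Deferred Proof}\label{sec:deferred}
The argument uses the standard description of CR by its residual polynomial, whose roots are known as harmonic Ritz values.

\begin{proof}[Proof of Property~\ref{prop:cr}]
Drop the superscript $(t)$. By \eqref{eq:cr}, we have $\f{s}=-q(\f{H})\f{g}$ and $\f{r}=-p(\f{H})\f{g}$, where $\deg q<t$ and $p(z)=1-zq(z)$. Also, $\f{r}\perp\pi(\f{H})\f{g}$ for every polynomial $\pi$ with $\deg\pi\le t$ and $\pi(0)=0$.

Taking $\pi(z)=(1-z/\|\f{H}\|)^t-p(z)$ and applying Pythagoras' theorem, we obtain
\[
    \|\f{r}\|\le\bigl\|(\f{I}-\f{H}/\|\f{H}\|)^t\f{g}\bigr\|\le(1-h/\|\f{H}\|)^t\|\f{g}\|.
\]
This proves \eqref{eq:cr_res} and shows that $\f{s}\ne\f{0}$.

Taking $\pi=q-q(0)p$ gives $\f{r}\perp\f{s}-q(0)\f{r}$, so
\begin{align}\label{eq:identity}
    -\lr{\f{g},\f{s}}=\lr{\f{s},\f{Hs}}+\lr{\f{r},\f{s}}=\lr{\f{s},\f{Hs}}+q(0)\|\f{r}\|^2 .
\end{align}
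It remains to show that $q(0)\ge0$ when $\f{r}\ne\f{0}$. Factor $p(z)=\prod_{i=1}^t(1-a_iz)$ with $a_i\in\mathbb{C}$, allowing $a_i=0$, so that $q(0)=\sum_ia_i$. For each $i$, we can write $\f{r}=(\f{I}-a_i\f{H})\f{w}$ with $\f{w}\ne\f{0}$ in the complex span of $\K_t$. Then $(\f{Hw})^*\f{r}=0$, that is, $a_i=\f{w}^*\f{Hw}/\|\f{Hw}\|^2>0$.
\end{proof}

\begin{remark}[Dependence on $\theta$]
For small $\theta$, the leading constant in \eqref{eq:main} is quadratic in $(H_0+\sigma)/\theta$, whereas the constant inside the proof of \cite[Theorem~2]{lim} is linear in it. The linear dependence can be recovered as follows. The formula for $a_i$ shows that $a_i\ge1/\|\f{H}\|$, so \eqref{eq:identity} gives $t\|\f{r}\|^2\le-\|\f{H}\|\lr{\f{g},\f{s}}$. If $\|\f{r}_k\|>\omega\|\f{g}_k\|$, then \eqref{eq:cond} and the $\rho$-sufficiency of $\f{d}_k$ yield
\[
    \Bigl(\frac{\eta_k\|\f{r}_k\|}{\|\f{g}_k\|}\Bigr)^2\le\frac{H_0+\sigma}{\theta\rho}\cdot\frac{\delta_k-\delta_{k+1}}{\|\f{g}_k\|^{3/2}} .
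\]
The residual term can then be absorbed into $u_k$ in \eqref{eq:ratio}. Hence \eqref{eq:main} also holds with $\gamma$ replaced by $1-\omega$ and $A$ replaced by $2A+2(H_0+\sigma)D^{3/2}/(\theta\rho)$.
\end{remark}

\end{document}
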